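# The white-noise limit of infinite horizon linear-quadratic control problems driven by fractional noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained linear-quadratic control of difference equations with constant coefficients and multiplicative fractional noises, under a positive definite cost with the discount $e^{-\lambda n^\gamma}$ of Han and Li. We ask whether the value tends to the classical one as $(H,\gamma)\to(1/2,1)$. Suppose that the classical value is finite, that $(2H-1)/(\gamma-1)$ has a finite limit, and that not every state can be steered surely to zero. We find a critical slope $\alpha_c\in(0,\infty]$ for this limit. Below it the value converges, and above it the largest value on the unit sphere blows up doubly exponentially. The proof rests on a formula for the optimal mean-square growth rate when $H\to1/2$, $n\to\infty$ and $n^{2H-1}$ converges. In an unconstrained fractional market, this formula shows that the upper and lower growth rates of the maximal Sharpe ratio are discontinuous at $H=1/2$.

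## 1 Introduction

Discrete-time control under multiplicative white noise is well understood on an infinite horizon. Athans, Ku and Gershwin [1] found that the quadratic cost is finite only below an uncertainty threshold. Jia, Ni and Wang [2] studied the best achievable mean-square growth rate, and Ji and Zhang [3] treated recursive costs with the discount $e^{-\lambda n}$.

For fractional noises, Han and Li [4] proved a maximum principle on a finite horizon, which has been extended to games [5] and mean-field problems [6]. Mean-square stability of some uncontrolled equations with $H>1/2$ was studied in [7]. In [8], Han and Li passed to the infinite horizon. They use the discount $e^{-\lambda n^\gamma}$ and point out that any $\gamma>1$ works for every Hurst parameter $H$. The classical problem $(H,\gamma)=(1/2,1)$ thus lies on the boundary of their family. Is it the limit of that family? We have not found this question in the literature.

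Most known results suggest a positive answer. Haress and Richard [9] proved continuity in $H$, uniformly in time, for ergodic means of contractive equations with additive noise. Chau and Rásonyi [10] expanded finite horizon utility values around $H=1/2$. Dolinsky [11] computed the growth rate of an exponential-utility certainty equivalent, and his formula is continuous at $H=1/2$. Fouque and Hu [12] observed that $H\uparrow1/2$ does not commute with a fast mean-reversion limit, but this concerns correction terms.

We answer the question in the linear-quadratic case. The state $X_n\in\mathbb R^d$ solves

$$X_{n+1}=G(X_n,u_n,\xi_n),\quad X_0=x,\qquad G(x,u,\xi)=Ax+Bu+\sum_{j=1}^m(C_jx+D_ju)\xi^j, \tag{1.1}$$

where $u_n\in\mathbb R^q$ and $\xi$ is an $m$-dimensional fractional Gaussian noise. For positive definite $Q,R$ and $\lambda>0$, the value is

$$V^{H,\gamma}(x)=\inf_u\mathbb E^H\sum_{n=0}^\infty e^{-\lambda n^\gamma}\big(X_n^\top QX_n+u_n^\top Ru_n\big),\qquad \|V^{H,\gamma}\|=\sup_{|x|=1}V^{H,\gamma}(x). \tag{1.2}$$

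We exclude only the trivial systems in which a feedback gives $X_d=0$ for every initial state and every noise path.

Our first result concerns $\Gamma_n^H=\sup_{|x|=1}\inf_u\mathbb E^H|X_n|^2$. We prove that

$$\frac1n\log\Gamma_n^H\to\Lambda(\kappa)\qquad\text{if } H\to\tfrac12,\quad n\to\infty,\quad n^{2H-1}\to\kappa\in[0,\infty).$$

Let $\ell(t)$ be the optimal growth rate under *white* noise with mean $t\in\mathbb R^m$. Then

$$\Lambda(\kappa)=\begin{cases}\displaystyle\sup_{W}\ \inf_t\Big[\ell_W(t)+\frac{|t|^2}{2(1-\kappa)}\Big],&0\le\kappa<1,\\[2mm] \ell(0),&\kappa=1,\\[1mm] \displaystyle\sup_t\Big[\ell(t)-\frac{|t|^2}{2(\kappa-1)}\Big],&\kappa>1.\end{cases} \tag{1.3}$$

Here $W$ runs over the proper controlled invariant subspaces, and $\ell_W$ is a white-noise growth rate modulo $W$, defined in Section 2. If $d=1$, then $W=\{0\}$ and $\ell_W=\ell$.

Our second result is the answer to the question. Suppose that the classical value is finite, which means $\lambda>\ell(0)$. Let $\gamma\downarrow1$ and $(2H-1)/(\gamma-1)\to\alpha\in\mathbb R$, and put

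$$\alpha_c=\inf\Big\{\frac{\log\kappa}{\log(\Lambda(\kappa)/\lambda)}:\ \Lambda(\kappa)>\lambda\Big\},\qquad\inf\emptyset=\infty. \tag{1.4}$$

If $\alpha<\alpha_c$, then $V^{H,\gamma}\to V^{1/2,1}$. If $\alpha>\alpha_c$, then $\log\log\|V^{H,\gamma}\|$ is of exact order $1/(\gamma-1)$. Blow-up can occur along $\gamma=2H$, the exponent suggested by continuous time.

The proof has two main difficulties.

- On horizons of length $e^{c/|2H-1|}$, fractional noise cannot be replaced by white noise, and the controller may use the whole past. We compare the fractional density with that of a white noise whose mean is produced by a slow filter. For $\kappa>1$ the filter selects the feedback gains. For $\kappa<1$ it gives a lower bound against every control. This step borrows the quadratic potential argument of Blackwell's approachability theorem [13]. The principle that a weak interaction of very long range leads to a mean-field formula is familiar from Lebowitz and Penrose [14].

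- For $\kappa<1$, different parts of the state space may need different means $t$, so $\ell$ alone does not give the rate. We build a chain of controlled invariant subspaces, in the spirit of geometric control theory [15]. No controllability or irreducibility assumption is needed.

Section 2 defines the white-noise exponents and proves the density comparisons. Section 3 proves the two limit theorems. Section 4 treats the market of [8] and an example with finite critical slope.

## 2 Riccati exponents and fractional noises

Let $(\xi_n)_{n\ge0}$ be the coordinate process on $(\mathbb R^m)^{\mathbb N}$. Under $\mathbb P^H$, its $m$ components are independent centered Gaussian sequences with covariance

$$\rho(k)=\tfrac12\big(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}\big).$$

Under $\mathbb P_t$, the $\xi_n$ are independent with law $N(t,I)$. The initial state is deterministic, and a control is any sequence of Borel functions $u_n(\xi_0,\dots,\xi_{n-1})$. All costs are nonnegative, so no integrability is required.

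We write $|x|_P^2=x^\top Px$. The letter $M$ denotes a constant that may change but does not depend on $n,H,\gamma,x$. Limits $H\to1/2$ are taken along sequences.

For $P\succeq0$, define the Riccati map $\mathcal R_t$ by

$$|x|^2_{\mathcal R_t(P)}=\min_u\mathbb E_t|G(x,u,\xi_0)|_P^2=\min_u\Big\{|G(x,u,t)|_P^2+\sum_j|C_jx+D_ju|_P^2\Big\}. \tag{2.1}$$

The minimizer can be chosen linear in $x$. The map $\mathcal R_t$ is monotone and positively homogeneous, and $|x|^2_{\mathcal R_t^n(P)}=\min_u\mathbb E_t|X_n|_P^2$. For $G=G(x,u,\xi_0)$ and $|\delta|\le1/4$, we have

$$\mathbb E_t|G|_P^2\le(1+|t-t'|)^2\,\mathbb E_{t'}|G|_P^2, \tag{2.2}$$

$$\mathbb E_t\big[e^{\delta|\xi_0-t|^2}|G|_P^2\big]=e^{O(\delta)}\,\mathbb E_t|G|_P^2, \tag{2.3}$$

where the implied constant depends only on $m$. The first is the triangle inequality. The second holds because the weight has mass $(1-2\delta)^{-m/2}$ and multiplies the variance by $(1-2\delta)^{-1}$.

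The norms $\|\mathcal R_t^n(I)\|$ are submultiplicative, so we can set

$$\ell_n(t)=\frac1n\log\|\mathcal R_t^n(I)\|,\qquad \ell(t)=\lim_n\ell_n(t).$$

A subspace $W$ is *controlled invariant* if for each $x\in W$ there is $u$ with $G(x,u,\xi)\in W$ for all $\xi$. Let $\mathcal W$ be the set of such subspaces other than $\mathbb R^d$. It contains $\{0\}$.

For $W\in\mathcal W$, let $\Pi_W$ be the orthogonal projection onto $W^\perp$. The form $\mathcal R_t^n(\Pi_W)$ vanishes on $W$. Let $\mu_n$ be the largest number with $\mathcal R_t^n(\Pi_W)\succeq\mu_n\Pi_W$. These numbers are supermultiplicative. If $\mu_1=0$, some $x\notin W$ can be sent surely into $W$, and then every $\mu_n$ is zero. So we can set

$$\ell_{W,n}(t)=\frac1n\log\mu_n,\qquad\ell_W(t)=\lim_n\ell_{W,n}(t),$$

and $\ell_{W,1}\le\ell_{W,n}\le\ell_W\le\ell$. By (2.2), each function $F$ among $\ell_n,\ell,\ell_{W,n},\ell_W$ is either identically $-\infty$ or satisfies

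$$|F(t)-F(t')|\le2\log(1+|t-t'|)\le2|t-t'|. \tag{2.4}$$

We make the following assumption.

**(H2.1)** $\ell(0)>-\infty$.

**Remark 1.** If (H2.1) fails, then $\mu_1=0$ for every $W\in\mathcal W$. Starting from $\{0\}$ and repeatedly adding a vector that can be sent into the current subspace, we get a linear feedback with $X_d=0$ for every noise path. So (H2.1) excludes only this trivial case.

The first lemma constructs a static feedback. We write $\varphi_n$ for the standard Gaussian density on $(\mathbb R^m)^n$, and $\varphi=\varphi_1$. A *step sequence* is a deterministic $\mathbf t=(t_0,\dots,t_{n-1})$ with at most $d$ intervals of constancy.

**Lemma 1.** *Let $\chi$ be a real function on a nonempty set $\mathcal D\subset\mathbb R^m$. Suppose that $\inf_{\mathcal D}(\ell_W+\chi)<c$ for every $W\in\mathcal W$. Then there are a matrix $K$ and a finite set $\mathcal T\subset\mathcal D$ with the following property. Under $u_k=KX_k$, the vector $X_n$ is a sum of at most $(n+2)^d$ terms $Z$, and for each term there is a step sequence $\mathbf t\in\mathcal T^n$ such that*

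$$\int|Z|^2e^{\delta|\xi-\mathbf t|^2}\varphi_n(\xi-\mathbf t)\,d\xi\le M|x|^2\exp\Big(n(c+M\delta)-\sum_{k<n}\chi(t_k)\Big),\qquad0\le\delta\le\tfrac14. \tag{2.5}$$

*Proof.* **Enlarging a subspace.** Let $W\in\mathcal W$, $\Pi=\Pi_W$ and $\ell_W(t)<b$. Put

$$S_0=0,\qquad S_{N+1}=\Pi+e^{-b}\mathcal R_t(S_N).$$

These forms increase, vanish on $W$, and dominate $\Pi$ for $N\ge1$. The set $W'=\{x:\sup_N|x|_{S_N}<\infty\}$ is a subspace containing $W$.

Suppose $W'=W$, and let $\delta\in(0,1)$. Dini's theorem on the unit sphere of $W^\perp$ gives an $N$ with $\Pi\preceq\delta S_N$. Then

$$\mathcal R_t(S_N)=e^b(S_{N+1}-\Pi)\succeq e^b(1-\delta)S_N.$$

Iterating, and using $\Pi\preceq S_N\preceq\|S_N\|\Pi$, we get $\ell_W(t)\ge b+\log(1-\delta)$. This is false for small $\delta$, so $W'\ne W$.

Let $P=\lim S_N$ on $W'$. Its kernel is $W$. Fix $x\in W'$. As $u$ varies, the affine maps $F=\Pi G(x,u,\cdot)$ form a finite-dimensional affine space. Its subsets

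$$\{F:\ \mathbb E_t|F(\xi_0)|^2_{S_N}\le e^b|x|_P^2\},\qquad N\ge1,$$

decrease. They are nonempty because $\mathcal R_t(S_N)\preceq e^bS_{N+1}$, and compact because $S_N\succeq\Pi$. By the expression for the expectation in (2.1), a common point gives $u$ with

$$G(x,u,\xi)\in W'\ \text{ for all }\xi,\qquad\mathbb E_t|G(x,u,\xi_0)|_P^2\le e^b|x|_P^2. \tag{2.6}$$

Thus $W'$ is controlled invariant. Minimizing the quadratic form in (2.6) under the linear constraint in (2.6), we can take $u$ linear in $x$.

**The chain.** Starting from $\{0\}$, this construction gives $\{0\}=W_0\subsetneq\dots\subsetneq W_J=\mathbb R^d$ with $J\le d$. At step $i$ we use a point $t^i\in\mathcal D$ and $b=c-\chi(t^i)$, and obtain a form $P_i$. It is positive definite on $E_i=W_i\cap W_{i-1}^\perp$. Define $K$ on $E_i$ as the feedback of step $i$.

The closed-loop matrix is block triangular with respect to the $E_i$. Its blocks $F_{ji}(\xi):E_i\to E_j$, $j\le i$, are affine in $\xi$, and

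$$\mathbb E_{t^i}|F_{ii}(\xi_0)z|_{P_i}^2\le e^{c-\chi(t^i)}|z|_{P_i}^2,\qquad z\in E_i.$$

Let $x_i$ be the component of $x$ in $E_i$. Then $X_n$ is the sum of the terms

$$Z=F_{i_ni_{n-1}}(\xi_{n-1})\cdots F_{i_1i_0}(\xi_0)x_{i_0},\qquad i_0\ge\dots\ge i_n,$$

and there are at most $(n+2)^d$ of them. For each, put $t_k=t^{i_k}$ and integrate backward with (2.3). At most $d-1$ factors are off-diagonal, and each of these costs only a constant. This proves (2.5). ∎

**Lemma 2.** *Assume (H2.1). The function $\Lambda$ in (1.3) is finite, nondecreasing and $2$-Lipschitz on $[0,\infty)$, and $\Lambda(\kappa)\le\ell(0)+1+\log\kappa$ for $\kappa\ge1$. For every $c_0>\ell(0)$, some feedback $u_n=KX_n$ satisfies*

$$\limsup_n\frac1n\log\sup_{|x|=1}\mathbb E_0|X_n|^2<c_0. \tag{2.7}$$

*Proof.* Lemma 1 with $\mathcal D=\{0\}$ and $\chi=0$ gives (2.7) for every $c_0>\sup_W\ell_W(0)$. Since $\ell_W\le\ell$, it follows that $\sup_W\ell_W(0)=\ell(0)$.

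For a $2$-Lipschitz function $F$, let $e(\tau)=\inf_t[F(t)+|t|^2/(2\tau)]$ and $e(0)=F(0)$. This function is nonincreasing. For $0\le\tau'<\tau$, replacing $t$ by $t\tau'/\tau$ gives

$$e(\tau')-e(\tau)\le(\tau-\tau')\sup_{p\ge0}(2p-p^2/2)=2(\tau-\tau').$$

Apply this to the finite functions $\ell_W$ and to $-\ell$. The logarithmic bound follows from (2.4) and

$$\sup_t\Big[2\log(1+|t|)-\frac{|t|^2}{2\kappa}\Big]\le1+\log\kappa,\qquad\kappa\ge1. \tag{2.8}$$

∎

We now turn to the noise. Let $\Sigma=(\rho(j-k))_{0\le j,k<n}$, $\Delta=\Sigma-I$ and $\beta=(2H-1)^+$. These matrices act separately on each of the $m$ components. Let $p_n^H$ be the density of $(\xi_0,\dots,\xi_{n-1})$ under $\mathbb P^H$.

We use the classical formula [16] $\rho(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\omega}f(\omega)\,d\omega$, where

$$f(\omega)=2\Gamma(2H+1)\sin(\pi H)(1-\cos\omega)\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-2H-1}.$$

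The function $|\omega|^{2H-1}f(\omega)$ extends continuously to $(H,\omega)\in(0,1)\times[-\pi,\pi]$ and equals $1$ at $H=1/2$. Hence

$$f(\omega)=(1+o(1))|\omega|^{1-2H}\quad\text{uniformly in }\omega,\text{ as }H\to\tfrac12. \tag{2.9}$$

Write $\hat w(\omega)=\sum_kw_ke^{ik\omega}$. If $S$ is a Toeplitz matrix with an even, integrable, almost everywhere positive symbol $F$, then

$$w^\top S^{-1}w=\sup_z\,(2z\cdot w-z^\top Sz)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat w|^2}{F}. \tag{2.10}$$

**Lemma 3.** *As $H\to1/2$, the following hold uniformly in $n\ge1$.*

*(a) $e^{-o(1)n}\le\det\Sigma\le1$.*

*(b) $(1-o(1))\min(1,n^{2H-1})\,I\preceq\Sigma\preceq(1+o(1))\operatorname{diag}(1^\beta,\dots,n^\beta)$.*

*(c) There is $\nu=\nu(H)\to0$ such that, for $g=(g_1,\dots,g_n)$, $g_0=0$ and $h=(g_{k+1}-g_k)_{k<n}$,*

$$|\Delta h|\le\nu|g|,\qquad|\Sigma^{-1/2}\Delta h|\le\nu|g|.$$

*Proof.* (a) We have $\operatorname{tr}\Sigma=n$. By (2.9) and (2.10), $\operatorname{tr}\Sigma^{-1}\le(1+o(1))n$. Apply the arithmetic-geometric mean inequality to both matrices.

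(b) By (2.9), $f\le1+o(1)$ for $H\le1/2$, and $f\ge1-o(1)$ for $H\ge1/2$. This gives one of the two bounds in each case. For the others, we use

$$\sum_{|i|<k}\rho(i)=k^{2H}-(k-1)^{2H}.$$

If $H<1/2$, then $\rho(i)<0$ for $i\ne0$. Gershgorin's theorem gives $\Sigma\succeq2Hn^{2H-1}I$.

If $0<\beta<1/4$, then $0\le\rho(i)\le2\beta|i|^{\beta-1}$ for $i\ne0$. Number the coordinates from $1$. The inequality $2|w_jw_k|\le w_k^2\sqrt{k/j}+w_j^2\sqrt{j/k}$ gives

$$w^\top\Sigma w\le\sum_kw_k^2\sum_{j\ge1}\rho(k-j)\sqrt{k/j}.$$

For $j<k$ we have $\sqrt{k/j}-1\le(k-j)/\sqrt{jk}$. So the inner sum is at most

$$\sum_{|i|<k}\rho(i)+2\beta\sum_{j<k}\frac{(k-j)^\beta}{\sqrt{jk}}+4\beta\sqrt k\sum_{j\ge2k}j^{\beta-3/2}\le(1+\beta+4\beta+16\beta)k^\beta.$$

(c) Put $F=(f-1)^2(1+1/f)$. Both squared norms are at most $\frac1{2\pi}\int F|\hat h|^2$. For the first, this is Bessel's inequality. For the second, use $\Delta\Sigma^{-1}\Delta=\Sigma-2I+\Sigma^{-1}$ and (2.10). Since $\hat h=(e^{-i\omega}-1)\hat g+g_ne^{in\omega}$,

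$$\frac1{2\pi}\int F|\hat h|^2\le2\Big(\sup_\omega\omega^2F+\frac1{2\pi}\int F\Big)|g|^2.$$

Both terms in the bracket tend to zero by (2.9). ∎

The next two lemmas compare $p_n^H$ with shifted white noise. In both, $y=\xi-\mathbf t$, and the $o(1)$ terms do not depend on $\xi$.

**Lemma 4.** *Let $H\to1/2$ and $n\to\infty$. The following hold uniformly over step sequences with values in a fixed finite set.*

*(a) If $\limsup n^{2H-1}\le\kappa<1$, then*

$$p_n^H(\xi)\le\varphi_n(y)\exp\Big(\frac{|\mathbf t|^2}{2(1-\kappa)}+o(1)(n+|y|^2)\Big).$$

*(b) If $\liminf n^{2H-1}\ge\kappa>1$, then*

$$p_n^H(\xi)\ge\varphi_n(y)\exp\Big(-\frac{|\mathbf t|^2}{2(\kappa-1)}-o(1)(n+|y|^2)\Big).$$

*Proof.* Fix $\delta\in(0,1)$. Put $S=(1+\delta)I-\Sigma$ in (a), and $S=\Sigma-(1-\delta)I$ in (b). By (2.9), the symbol of $S$ is eventually at least $\delta/2$. For fixed $N$, it is eventually at least $|1-\kappa|$ on the set $1/(Nn)\le|\omega|\le N/n$.

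Since $|\hat{\mathbf t}(\omega)|\le M\min(n,1/|\omega|)$, the integral of $|\hat{\mathbf t}|^2$ outside this set is at most $Mn/N$. Taking $N$ large in (2.10), we get, eventually,

$$\mathbf t^\top S^{-1}\mathbf t\le\frac{|\mathbf t|^2}{|1-\kappa|}+\delta n.$$

For positive definite $S_1,S_2$, we have $|z_1+z_2|^2_{(S_1+S_2)^{-1}}\le|z_1|^2_{S_1^{-1}}+|z_2|^2_{S_2^{-1}}$. In the two cases this gives, respectively,

$$\frac{|y|^2}{1+\delta}\le\xi^\top\Sigma^{-1}\xi+\mathbf t^\top S^{-1}\mathbf t,\qquad\xi^\top\Sigma^{-1}\xi\le\frac{|y|^2}{1-\delta}+\mathbf t^\top S^{-1}\mathbf t.$$

As $\delta$ is arbitrary, Lemma 3(a) completes the proof. ∎

The opposite inequalities need an adapted shift. Fix $L\ge1$ and put $[k]=L\lfloor k/L\rfloor$. The times with the same $[k]$ form a *block*. As $H\to1/2$, choose $\varepsilon>0$ with $\varepsilon\to0$ and $\nu/\varepsilon\to0$. Given a sign $\varsigma=\pm1$ and numbers $\kappa_k\ne1$, define the filter

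$$g_0=0,\qquad t_k=\varsigma\varepsilon g_{[k]},\qquad g_{k+1}=g_k+\xi_k-\frac{\kappa_k}{\kappa_k-1}\,t_k. \tag{2.11}$$

Thus $t_k$ is constant on each block and depends only on the noise before that block. Write $\boldsymbol\kappa=\operatorname{diag}(\kappa_0,\dots,\kappa_{n-1})$.

**Lemma 5.** *As $H\to1/2$, the following hold uniformly over all $n$ and $(\kappa_k)$ that satisfy the hypotheses.*

*(a) If $\varsigma=1$, all $\kappa_k\ge\kappa_*$ for a fixed $\kappa_*>1$, and $\Sigma\preceq\boldsymbol\kappa$, then*

$$p_n^H(\xi)\le\varphi_n(y)\exp\Big(-\sum_{k<n}\frac{|t_k|^2}{2(\kappa_k-1)}+o(1)(n+|y|^2+|\mathbf t|^2)\Big).$$

*(b) If $\varsigma=-1$, all $\kappa_k$ equal a fixed $\kappa\in[0,1)$, and $\Sigma\succeq\kappa I$, then*

$$p_n^H(\xi)\ge\varphi_n(y)\exp\Big(\frac{|\mathbf t|^2}{2(1-\kappa)}-o(1)(|y|^2+|\mathbf t|^2)\Big).$$

*Proof.* Put $v_k=t_k/(\kappa_k-1)$, $h_k=g_{k+1}-g_k$ and $a=(v^\top\boldsymbol\kappa v)^{1/2}$. Then $\xi=h+\boldsymbol\kappa v$ and $y=h+v$. Write $\xi=\Sigma h+w$ with $w=\boldsymbol\kappa v-\Delta h$. Expanding,

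$$\xi^\top\Sigma^{-1}\xi=|h|^2+2h\cdot\boldsymbol\kappa v-h^\top\Delta h+|\Sigma^{-1/2}w|^2,$$

$$|y|^2+\sum_{k<n}\frac{|t_k|^2}{\kappa_k-1}=|h|^2+2h\cdot v+a^2.$$

The first line minus the second is

$$\mathcal E=2h\cdot\mathbf t-h^\top\Delta h+|\Sigma^{-1/2}w|^2-a^2.$$

By Lemma 3(a), it is enough to prove $\varsigma\mathcal E\ge-o(1)(|y|^2+|\mathbf t|^2)$.

Let $z_b$ be the sum of the $h_k$, $k<n$, in the $b$-th block. Telescoping $|g_k|^2$ over the blocks gives

$$2\varsigma\,h\cdot\mathbf t=\varepsilon\Big(|g_n|^2-\sum_b|z_b|^2\Big)\ge-\varepsilon L|h|^2.$$

The hypothesis on $\Sigma$ gives $|\Sigma^{-1/2}\boldsymbol\kappa v|\ge a$ in (a), and $|\Sigma^{-1/2}\boldsymbol\kappa v|\le a$ in (b). Together with Lemma 3(c), this yields

$$\varsigma\mathcal E\ge-\varepsilon L|h|^2-\nu|g|\,|h|-2a\nu|g|-\nu^2|g|^2.$$

Finally, $a+|h|\le M(|y|+|\mathbf t|)$. The identity $g_{k+1}=\varsigma t_k/\varepsilon+\sum_{j=[k]}^kh_j$ gives $|g|\le|\mathbf t|/\varepsilon+L|h|$. Hence $\nu|g|=o(1)(|y|+|\mathbf t|)$, and the claim follows. ∎

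## 3 The white-noise limit

We start with a crude estimate. If $|u_k|\le M|X_k|$ for all $k$, then $|X_{k+1}|^2\le M(1+|\xi_k|^2)|X_k|^2$. With $b=4\|\Sigma\|\ge4$, we have $1+|\xi_k|^2\le be^{|\xi_k|^2/b}$ and $\mathbb E^H\exp(\sum_{k<n}|\xi_k|^2/b)\le2^{mn/2}$. Therefore

$$\mathbb E^H|X_n|^2\le(M\|\Sigma\|)^n|x|^2. \tag{3.1}$$

Since $\|\Sigma\|\le n$, the value (1.2) is finite for all $H$ when $\lambda>0$ and $\gamma>1$, in agreement with [8].

The next result gives one control that is good on all horizons at once.

**Proposition 6.** *Assume (H2.1). Let $K$ and $c_0$ satisfy (2.7), and let $\delta>0$. As $H\to1/2$, there are controls $u_n=K_n^HX_n$, with uniformly bounded gains depending only on the past noise, such that:*

*(a) for each $n$ and each noise path, $K_n^H=K$ eventually;*

*(b) eventually, for all $n\ge1$ and all $x$,*

$$\mathbb E^H|X_n|^2\le M|x|^2\exp\Big(n\max\{c_0,\ \Lambda(n^\beta)+\delta n^{\beta\delta}\}\Big).$$

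*Proof.* **The gains.** By (2.2), there is $M_0$ with $\mathbb E_t|G(x,0,\xi_0)|^2\le e^{M_0}(1+|t|)^2|x|^2$. For a large $r_1$,

$$M_0+2\log(1+|t|)-\frac{|t|^2}{4\kappa}\le\Lambda(1)+\frac\delta2\kappa^\delta\qquad\text{for }|t|>r_1,\ \kappa\ge1. \tag{3.2}$$

Indeed, by (2.8) this holds for all $t$ once $\kappa$ is large. For the remaining bounded range of $\kappa$, it holds once $|t|$ is large.

We choose a large $L$ and a small $r_0\in(0,r_1)$, and assign $L$ successive gains to each $t$. They will satisfy $\mathbb E_t|X_L|^2\le e^{L\psi(t)}|x|^2$, with $\psi$ as follows.

- For $|t|\le r_0$, use $K$ at each step. By (2.7) and (2.2), we can take $\psi(t)=c_1$ for some $c_1<c_0$.
- For $r_0<|t|\le r_1$, use the optimal $L$-step gains for the terminal cost $\mathbb E_{t'}|X_L|^2$. Here $t'$ is the first nearest point in a fixed finite $\delta/16$-net of the ball. We take $L$ so large that $\ell_L\le\ell+\delta/16$ on the net. By (2.2) and (2.4), we can take $\psi(t)=\ell(t)+5\delta/16$.
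- For $|t|>r_1$, use zero gains and $\psi(t)=M_0+2\log(1+|t|)$.

Only finitely many gains occur. By (3.1) and Lemma 3(b), every control built from them satisfies $\mathbb E^H|X_n|^2\le(Mn^\beta)^n|x|^2$. So there is $\bar\kappa\ge1$ such that (b) holds whenever $n^\beta\ge\bar\kappa$.

Now choose $a\in(1,2]$ with $2(a-1)\bar\kappa\le\delta/8$. Lemma 2 and (3.2) give

$$\psi(t)-\frac{|t|^2}{2(a\kappa-1)}\le\max\Big\{c_1,\ \Lambda(\kappa)+\frac\delta2\kappa^\delta\Big\}\qquad\text{for all }t,\quad 1\le\kappa\le\bar\kappa. \tag{3.3}$$

**The control.** Run the filter (2.11) with $\varsigma=1$ and $\kappa_k=\sqrt a\,(k+1)^\beta$. On each block, use the gains assigned to the current $t_k$. For fixed $k$ and a fixed path, $t_k\to0$ because $\varepsilon\to0$. This proves (a).

Let $\kappa=n^\beta\le\bar\kappa$. Lemma 5(a) applies by Lemma 3(b). For $k<n$, the difference $(\kappa_k-1)^{-1}-(a\kappa-1)^{-1}$ is bounded below by a positive constant, so it absorbs the error $o(1)|\mathbf t|^2$. Thus

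$$p_n^H(\xi)\le e^{o(1)n}\prod_{k<n}\varphi(\xi_k-t_k)\exp\Big(o(1)|\xi_k-t_k|^2-\frac{|t_k|^2}{2(a\kappa-1)}\Big).$$

Integrate $|X_n|^2$ against this bound, one block at a time, starting from the last. Within a block, $t_k$ and the gains are fixed by the earlier noise. A final incomplete block of length $j<L$ contributes a factor at most

$$M\sup_t(1+|t|)^{2j}e^{-j|t|^2/(4\bar\kappa)}<\infty.$$

By (2.3), each full block contributes at most $e^{L(b+o(1))}$, where $b$ is the right side of (3.3). This proves (b). ∎

We can now identify the growth rate.

**Theorem 7.** *Assume (H2.1). If $H\to1/2$, $n\to\infty$ and $n^{2H-1}\to\kappa\in[0,\infty)$, then $\frac1n\log\Gamma_n^H\to\Lambda(\kappa)$.*

*Proof.* **Upper bound for $\kappa\ge1$.** Here $n^\beta\to\kappa$. Apply Proposition 6 with $c_0=\ell(0)+\delta$ and $K$ from Lemma 2, and let $\delta\downarrow0$.

**Upper bound for $\kappa<1$.** Let $c>\Lambda(\kappa)$. Apply Lemma 1 with $\mathcal D=\mathbb R^m$ and $\chi(t)=|t|^2/(2(1-\kappa))$. By Lemma 4(a) and (2.5), every term satisfies $\mathbb E^H|Z|^2\le M|x|^2e^{n(c+o(1))}$. There are polynomially many terms, so the static feedback of Lemma 1 satisfies

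$$\sup_{|x|=1}\mathbb E^H|X_n|^2\le e^{n(c+o(1))}\quad\text{whenever }H\to\tfrac12,\ n\to\infty,\ \limsup n^{2H-1}\le\kappa. \tag{3.4}$$

**Lower bound for $\kappa>1$.** Apply Lemma 4(b) to the constant sequence $t$, and integrate backward using (2.3) and (2.1). For every control,

$$\mathbb E^H|X_n|^2\ge\exp\Big(-\frac{n|t|^2}{2(\kappa-1)}-o(n)\Big)|x|^2_{\mathcal R_t^n(I)}.$$

Take the supremum over $|x|=1$, pass to the limit, and then take the supremum over $t$. This step uses only $\liminf n^{2H-1}\ge\kappa$.

**Lower bound for $\kappa\le1$.** Take $\kappa'=0$ if $\kappa=0$, and any $\kappa'\in[0,\kappa)$ otherwise. By Lemma 3(b), eventually $\Sigma\succeq\kappa'I$. Let $c<\Lambda(\kappa')$, and choose $W\in\mathcal W$ with

$$\inf_t\Big[\ell_W(t)+\frac{|t|^2}{2(1-\kappa')}\Big]>c.$$

Then $\ell_W$ is finite, and hence so is $\ell_{W,1}$. By (2.4), $\ell_{W,L}\to\ell_W$ locally uniformly, and $\ell_{W,L}(t)\ge\ell_{W,1}(0)-2|t|$ for every $L$. So there are $L$ and $0<b<1/(2(1-\kappa'))$ such that

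$$\ell_{W,L}(t)+b|t|^2\ge c\qquad\text{for all }t.$$

Lemma 5(b), with this $L$ and with $\kappa'$, gives eventually

$$p_n^H(\xi)\ge\prod_{k<n}\varphi(\xi_k-t_k)\exp\big(b|t_k|^2-o(1)|\xi_k-t_k|^2\big).$$

Take any control, and integrate $|\Pi_WX_n|^2$ backward against this bound. By (2.3) and (2.1), integration over $\xi_k$ turns $|X_{k+1}|_P^2$ into at least $e^{b|t_k|^2-o(1)}|X_k|^2_{\mathcal R_{t_k}(P)}$. This holds for any $P\succeq0$ determined by the earlier noise.

Since $t_k=t$ is fixed before its block starts, a block of length $j$ contributes a factor at least

$$\exp\big(j(\ell_{W,j}(t)+b|t|^2-o(1))\big).$$

This is at least $e^{L(c-o(1))}$ for a full block, and at least $1/M$ for a final incomplete one. Hence

$$\mathbb E^H|X_n|^2\ge M^{-1}e^{n(c-o(1))}|\Pi_Wx|^2.$$

Take a unit vector $x\in W^\perp$. Then let $c\uparrow\Lambda(\kappa')$ and $\kappa'\to\kappa$, using Lemma 2. ∎

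**Remark 2.** The subspaces in (1.3) are needed. For the uncontrolled pair $X^\pm_{n+1}=(1\pm\xi_n/2)X_n^\pm$, applying Theorem 7 to each coordinate gives $\Lambda(0)\le\frac12-\log2<0$. But for the pair, $\inf_t[\ell(t)+t^2/2]=\log(5/4)>0$.

We return to the infinite horizon, under the following assumption.

**(H3.1)** $Q$ and $R$ are positive definite.

We recall the classical solution. The $N$-stage value matrices $P_N$ for $(H,\gamma)=(1/2,1)$ increase with $N$. If $\lambda>\ell(0)$, they are bounded by (2.7). Whenever they are bounded, their limit $P$ solves

$$|x|_P^2=\min_u\big\{|x|_Q^2+|u|_R^2+e^{-\lambda}\mathbb E_0|G(x,u,\xi_0)|_P^2\big\}.$$

Then $V^{1/2,1}(x)=|x|_P^2$, and the minimizer $u=K^*x$ is optimal. Under it, $\mathbb E_0|X_1|_P^2\le e^\lambda(|x|_P^2-|x|_Q^2)$, so $K^*$ satisfies (2.7) with some $c_0<\lambda$. In particular, $V^{1/2,1}$ is finite everywhere exactly when $\lambda>\ell(0)$.

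The following theorem is our main result.

**Theorem 8.** *Assume (H2.1), (H3.1) and $\lambda>0$. Let $\gamma\downarrow1$ and $(2H-1)/(\gamma-1)\to\alpha\in\mathbb R$. Put*

$$\Phi(s)=\Lambda(s^\alpha)-\lambda s,\qquad s\ge1.$$

*(a) If $\Phi<0$ on $[1,\infty)$, then $V^{H,\gamma}(x)\to V^{1/2,1}(x)<\infty$, uniformly for $|x|\le1$.*

*(b) If $\Phi(s)>0$ for some $s$, put $s_-=\sup\{s:\Phi(s)>0\}$ and $s_+=\sup\{s:\Phi(s)\ge0\}$. Then $1<s_-\le s_+<\infty$, and*

$$\log s_-\le\liminf\,(\gamma-1)\log\log\|V^{H,\gamma}\|\le\limsup\,(\gamma-1)\log\log\|V^{H,\gamma}\|\le\log s_+.$$

*Proof.* Put $s_n=n^{\gamma-1}$ and $\alpha'=\beta/(\gamma-1)$, so that $\alpha'\to\alpha^+$. The discount at time $n$ is $e^{-\lambda ns_n}$, and $n^\beta=s_n^{\alpha'}$.

By Lemma 2, $\Lambda(s^{\alpha'})/s\to\Lambda(s^{\alpha^+})/s$ uniformly on $[1,\infty)$, and the limit vanishes at infinity. So, if $\Lambda(s^{\alpha^+})<\lambda s$ for all $s\ge s_0$, there is $\delta>0$ such that eventually

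$$\Lambda(n^\beta)+\delta n^{\beta\delta}\le(\lambda-\delta)s_n\qquad\text{whenever }s_n\ge s_0. \tag{3.5}$$

**Convergence.** In case (a), $\Phi(1)<0$ gives $\ell(0)<\lambda$. Hence (3.5) holds with $s_0=1$, whatever the sign of $\alpha$. Use Proposition 6 with $K=K^*$ and $c_0<\lambda$. The $n$-th term of the cost is then at most $Me^{-\delta'n}|x|^2$, where $\delta'=\min(\delta,\lambda-c_0)$.

For fixed $n$, this term converges to the corresponding term of the classical cost of $K^*$. Indeed, the integrand converges by Proposition 6(a) and has a fixed polynomial bound in $\xi$, while $\Sigma\to I$. By dominated convergence, the total cost tends to $|x|_P^2$. The convergence is uniform for $|x|\le1$, because the costs are quadratic forms in $x$.

Conversely, fix $N$. Since $\Sigma\to I$,

$$p_N^H(\xi)\ge\prod_{k<N}\varphi(\xi_k)e^{-o(1)(1+|\xi_k|^2)}.$$

Backward induction with (2.3) shows that the first $N$ stages cost at least $(1-o(1))|x|_{P_N}^2$ under every control. Letting $N\to\infty$ proves (a).

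**Blow-up.** The function $\Phi$ is continuous and tends to $-\infty$, so $1<s_-\le s_+<\infty$. Let $s>1$ with $\Phi(s)>0$, and take $n=\lceil s^{1/(\gamma-1)}\rceil$. Then $s_n\to s$ and $n^{2H-1}\to s^\alpha$. By Theorem 7,

$$\|V^{H,\gamma}\|\ge M^{-1}e^{-\lambda ns_n}\Gamma_n^H=e^{n(\Phi(s)+o(1))}.$$

This gives the lower bound in (b).

For the upper bound, fix $s_0>s_+$ and put $N=s_0^{1/(\gamma-1)}$. We choose a control as follows.

- If $\alpha\ge0$, then (3.5) holds and $\ell(0)\le\Lambda(s_0^\alpha)<\lambda s_0$. Use Proposition 6 with $c_0\in(\ell(0),\lambda s_0)$.
- If $\alpha<0$, use the feedback in (3.4) with $\kappa=s_0^\alpha$ and $c\in(\Lambda(\kappa),\lambda s_0)$. The estimate (3.4) holds along every sequence of times $n\ge N$, hence uniformly over them.

In either case the gains are bounded, and the terms with $n\ge N$ have a bounded sum for $|x|=1$. For $n<N$, the norms $\|\Sigma\|$ are bounded by Lemma 3(b). So (3.1) bounds the sum of the earlier terms by $e^{MN}$. The upper limit in (b) is therefore at most $\log s_0$. Let $s_0\downarrow s_+$. ∎

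**Corollary 9.** *In the setting of Theorem 8, suppose that $\lambda>\ell(0)$. The number $\alpha_c$ in (1.4) is positive, and it is finite exactly when $\sup_t\ell(t)>\lambda$. Case (a) holds if $\alpha<\alpha_c$, and case (b) holds if $\alpha>\alpha_c$.*

*Proof.* By Lemma 2, the set $\{\Lambda>\lambda\}$ lies in some $[\kappa_0,\infty)$ with $\kappa_0>1$, and $\log(\Lambda(\kappa)/\lambda)\le M\log\kappa$ on it. So $\alpha_c>0$. The set is nonempty exactly when $\sup\Lambda=\sup\ell$ exceeds $\lambda$.

If $\alpha\le0$, then $\Phi\le\ell(0)-\lambda<0$. If $\alpha>0$, put $\kappa=s^\alpha$. Then $\Phi(s)\ge0$ exactly when $\Lambda(\kappa)>\lambda$ and $\log\kappa\le\alpha\log(\Lambda(\kappa)/\lambda)$. The same equivalence holds with strict inequalities. ∎

**Remark 3.** The two bounds in Theorem 8(b) coincide if $\alpha\le0$, since $\Phi$ is then strictly decreasing. For each $\alpha>0$ they coincide for all but countably many $\lambda$, since the intervals $(s_-,s_+)$ for different $\lambda$ are disjoint. If $\alpha_c<\infty$, a diagonal argument gives both convergent and divergent sequences with $\alpha=\alpha_c$. So the slope alone cannot decide the critical case.

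Theorem 7 also gives the limiting threshold for exponential discounts as $H\uparrow1/2$.

**Corollary 10.** *Assume (H2.1) and (H3.1), and let $\gamma=1$ and $\lambda\in\mathbb R$. If $\lambda>\Lambda(0)$, one static feedback has finite cost for all $H<1/2$ close enough to $1/2$. If $\lambda<\Lambda(0)$, then $\|V^{H,1}\|=\infty$ for all such $H$.*

*Proof.* For $\lambda>\Lambda(0)$, take the feedback in (3.4) with $\kappa=0$ and $c\in(\Lambda(0),\lambda)$. Suppose its cost is infinite along a sequence $H\uparrow1/2$. For each such $H$, there are arbitrarily large $n$ with $\sup_{|x|=1}\mathbb E^H|X_n|^2\ge e^{n(c+\lambda)/2}$. Choosing them so that $n^{2H-1}\to0$ contradicts (3.4).

If $\|V^{H,1}\|<\infty$, then $\limsup_n\frac1n\log\Gamma_n^H\le\lambda$. If this happens along a sequence $H\uparrow1/2$, the same choice of large times and Theorem 7 give $\Lambda(0)\le\lambda$. ∎

## 4 Application

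We consider the market of [8] with constant coefficients, without consumption and without position limits. The bond has rate $r\ge0$. The stock has return $\mu+\sigma\xi_n$, with $\sigma>0$ and $\theta=(\mu-r)/\sigma\ge0$. If the amount $u_n$ is held in the stock, the wealth satisfies

$$X_{n+1}=(1+r)X_n+\sigma(\theta+\xi_n)u_n.$$

Let $\mathrm{SR}_n^H$ be the maximal Sharpe ratio over $n$ periods. It is the supremum of $\mathbb E^HY/\sqrt{\operatorname{Var}Y}$ over the nonzero square integrable terminal wealths $Y$ attainable from zero capital.

**Proposition 11.** *If $H\to1/2$, $n\to\infty$ and $n^{2H-1}\to\kappa\in[0,\infty]$, then $\frac1n\log(1+(\mathrm{SR}_n^H)^2)\to\Theta(\kappa)$, where*

$$\Theta(\kappa)=\begin{cases}\displaystyle\max_t\Big[\log(1+(\theta+t)^2)-\frac{t^2}{2(1-\kappa)}\Big],&0\le\kappa<1,\\[2mm] \log(1+\theta^2),&\kappa=1,\\[1mm] \displaystyle\min_t\Big[\log(1+(\theta+t)^2)+\frac{t^2}{2(\kappa-1)}\Big],&1<\kappa<\infty,\\[2mm] 0,&\kappa=\infty.\end{cases}$$

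*For fixed $H$, consider the upper and lower limits of this quantity as $n\to\infty$. Both tend to $\Theta(0)$ as $H\uparrow1/2$, equal $\Theta(1)$ at $H=1/2$, and tend to $0$ as $H\downarrow1/2$. Moreover, $\Theta(0)>\Theta(1)$.*

*Proof.* By (2.1), $\ell_n(t)=\ell(t)=2\log(1+r)-\log(1+(\theta+t)^2)$. The terminal wealths from unit capital are the variables $(1+r)^n+Y$, and $\min_c\mathbb E^H(1+cY)^2=\operatorname{Var}Y/\mathbb E^HY^2$. Hence

$$\Gamma_n^H=\frac{(1+r)^{2n}}{1+(\mathrm{SR}_n^H)^2},$$

and Theorem 7 gives the limit for finite $\kappa$.

For $\kappa=\infty$, the lower bound in the proof of Theorem 7 applies with every finite $\kappa'>1$. It bounds the upper limit by $\Theta(\kappa')\le\theta^2/(2(\kappa'-1))$, which tends to zero.

For the iterated limits, choose for each $H\ne1/2$ a time $n$ along a subsequence realizing the upper or lower limit. Take it so large that $n^{2H-1}$ tends to $0$ or $\infty$, and apply the first part.

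Finally, if $\theta>0$, the function maximized in $\Theta(0)$ has positive derivative at $t=0$. If $\theta=0$, its maximum is $\log2-\frac12>0$, attained at $t=\pm1$. ∎

The parameters $\mu=0.15$, $r=0.05$, $\sigma=0.2$ of [8] give $\theta=1/2$ and the following rates.

| $H\uparrow1/2$ | $H=1/2$ | $H\downarrow1/2$ |
|:---:|:---:|:---:|
| $\approx0.681$ | $\approx0.223$ | $0$ |

The same computation gives a stabilization threshold. Consider $X_{n+1}=aX_n+u_n\xi_n$ with $a\neq0$. Under white noise the control is useless, and the system is mean-square stabilizable exactly when $a^2<1$. Here $\Lambda(0)=\log a^2+\frac12-\log2$. By Corollary 10 with $\lambda=0$, for all $H<1/2$ close enough to $1/2$ the undiscounted cost can be made finite if

$$a^2<2/\sqrt e\approx1.213,$$

and it cannot if $a^2>2/\sqrt e$.

For an example with finite critical slope, take the uncontrolled equation $X_{n+1}=X_n\xi_n$. Then $\ell(t)=\log(1+t^2)$, so $\Lambda(\kappa)=0$ for $\kappa\le3/2$, and

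$$\Lambda(\kappa)=\log(2\kappa-2)-1+\frac1{2\kappa-2}\qquad\text{for }\kappa>3/2.$$

The classical value is finite for every $\lambda>0$. Let $H\downarrow1/2$ along $\gamma=2H$, so that $\alpha=1$, and put

$$\lambda_c=\max_{\kappa\ge1}\frac{\Lambda(\kappa)}{\kappa}\ge\frac{\Lambda(9/2)}{9/2}>0.24.$$

By Theorem 8, the values converge to the classical one if $\lambda>\lambda_c$, and blow up doubly exponentially if $0<\lambda<\lambda_c$.
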